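# Exact minimax risk without a link condition: inverse problems and instrumental regression with a Matérn-type random operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a function $\varphi$ of $d$ variables, in a Sobolev ball of order $p$, from a function $r=T\varphi$ of $q$ variables. No link condition is imposed on $T$. Its kernel is drawn at random, with independent Fourier coefficients of Matérn type, and the risk is averaged over the draw. For known $T$ and white noise we find the rate and the constant of the minimax risk, for all $d,q,p$ and every Sobolev loss of order $0\le s<p$. The constant is Pinsker's if $q>d$. If $q\le d$, it solves a variational problem in which the estimation error feeds back into the noise. For $q<d+p$ the same formula holds in nonparametric instrumental regression with $d$ regressors, $q$ instruments and an unknown bounded random design with uniform marginals. Under this criterion one instrument yields a polynomial rate for any number of regressors, even when $2p<d-q$ and the operator is almost surely not injective on the Sobolev space. Apart from two boundary values of $p$, we also find the order of the classical minimax risk for almost every known operator.

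**Keywords:** inverse problem, Hilbert scale, instrumental variable, Pinsker bound, random matrix.

**JEL Classification:** primary C14, secondary C26

## 1 Introduction

In many econometric models the parameter of interest is a function $\varphi$ that solves

$$r=T\varphi, \tag{1.1}$$

and the data give a noisy version of $r$ and usually of the linear operator $T$. The leading example is nonparametric instrumental regression (Newey and Powell (2003)). There $Y=\varphi(Z)+U$ with $\mathbb E[U|W]=0$, the vector $Z$ contains $d$ endogenous regressors, $W$ contains $q$ instruments, and $T\varphi=\mathbb E[\varphi(Z)|W]$.

Johannes, Van Bellegem, and Vanhems (2007) treat such problems together. They turn the errors of estimators of $r$ and $T$ into a risk bound for $\varphi$ and its derivatives. Their structural assumption ties $T$ to the Hilbert scale in which smoothness is measured. For finitely smoothing operators it is the link condition

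$$c\|\phi\|_{-a}\le\|T\phi\|\le C\|\phi\|_{-a}. \tag{1.2}$$

Link or source conditions also underlie the optimal rates of Hall and Horowitz (2005), Chen and Reiss (2011), Chen and Christensen (2018) and Meunier, Li, Christensen, and Gretton (2024). These conditions postulate how well $T$ can be inverted, and they fix the risk only up to constants. They do not tell us what accuracy to expect when we know only the smoothness of the density of $(Z,W)$ and the numbers $d$ and $q$.

This paper answers that question for a density drawn from a Matérn-type law of smoothness $\tau$. We take the worst case over $\|\varphi\|_p\le\rho$ and the average over the density. At noise level $\delta$, the minimax risk in the norm $\|\cdot\|_s$ is

$$(\mathsf C+o(1))\,\rho^{2(1-\kappa)}\delta^{\kappa},\qquad \kappa=\frac{2(p-s)}{2p+d+(2\tau+d)\max(1,d/q)}, \tag{1.3}$$

where $\mathsf C$ is the value of the variational problem (3.2). This holds for all $d$ and $q$ when $T$ is known. For $q<d+p$ it holds in instrumental regression with an unknown bounded design and uniform marginals, with $\delta=\sigma^2/n$.

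The result is most surprising when there are fewer instruments than regressors. If $2p<d-q$, almost every realized operator has a nontrivial kernel in the Sobolev space. Nevertheless, a single estimator recovers each $\varphi$ in the ball, for almost every design, at the rate (1.3). What replaces injectivity is the requirement that $\varphi$ is not chosen as a function of the realized design. We measure the strength of this requirement by also computing the rate without it.

Exact constants in inverse problems go back to Pinsker (1980); see also Cavalier and Tsybakov (2002). There the operator and the smoothness class have a common eigenbasis, which is not the case here. The closest work is Pathak, Wainwright, and Xiao (2024). They use our averaged criterion for general observed random operators and determine the risk up to a universal factor, as a supremum of Gaussian Bayes risks. Our proofs also use Gaussian priors. Dicker (2016) finds the exact risk over Euclidean balls for isotropic Gaussian designs. The fixed-point equation behind (3.2) is known in random matrix theory (Tse and Hanly (1999), Hachem, Loubaton, and Najim (2007)).

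The gap between recovering each vector and recovering all vectors from random measurements is familiar from Cohen, Dahmen, and DeVore (2009). The change of regime at $p=d/2$ in Theorem 3.3 parallels the dichotomy of Hinrichs, Krieg, Novak, Prochno, and Ullrich (2021) for noiseless Gaussian information, and we borrow their least squares argument. In econometrics, generic operators have been used to study completeness (Chen, Chernozhukov, Lee, and Newey (2014), Andrews (2017)).

Section 2 defines the random operators. Section 3 states the main results, and Section 4 applies them to a noisy operator and to instrumental regression. Proofs are in the appendix.

## 2 Random operators in a Hilbert scale

### 2.1 Definition

Let $H$ and $G$ be the spaces of mean-zero functions in $L^2[0,1]^d$ and $L^2[0,1]^q$. Their real trigonometric bases are $(\phi_j)_{j\in\mathbb Z^d\setminus\{0\}}$ and $(\psi_k)_{k\in\mathbb Z^q\setminus\{0\}}$. The operator $B\phi_j=|j|\phi_j$ generates the Sobolev scale $(H_s)$, with $\|\varphi\|_s=\|B^s\varphi\|$. Write $\varphi_j=\langle\varphi,\phi_j\rangle$ and $T_{kj}=\langle T\phi_j,\psi_k\rangle$. Fix $\tau>0$ and put

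$$\nu=\tau+\frac{d+q}2,\qquad a=\tau+\frac d2,\qquad\lambda=\max(1,d/q).$$

**Assumption 2.1.** *The law $\mathbb Q$ of $T$ has a square integrable density with respect to a law $\mathbb Q_0$ under which $T_{kj}=\sigma_{kj}\,g(\zeta_{kj})$, where:*

*(i) the $\zeta_{kj}$ are independent standard normal, and $g$ is odd and Lipschitz with $\mathbb Eg(\zeta_{kj})^2=1$;*

*(ii) $\sigma_{kj}>0$ and $\sigma_{kj}^2/S(j,k)\to1$ as $|j|+|k|\to\infty$, for a continuous function $S>0$ on $\mathbb R^{d+q}\setminus\{0\}$ that is homogeneous of degree $-2\nu$.*

This assumption is in force throughout. It covers Gaussian and uniform coefficients, and it makes $T$ almost surely Hilbert–Schmidt.

### 2.2 Connection to smooth densities

Associate with $T$ the kernel

$$f(z,w)=1+\sum_{k,j}T_{kj}\phi_j(z)\psi_k(w). \tag{2.1}$$

If $f\ge0$, it is a density with uniform marginals and $T$ is its conditional expectation operator.

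Take $g(x)=x$ and $\sigma_{kj}^2=c(1+|j|^2+|k|^2)^{-\nu}$. Then $f-1$ is the periodic Matérn field of smoothness $\tau$ with its marginals removed. By the Cameron–Martin formula, Assumption 2.1 still holds if the constant $1$ is replaced by any smooth positive periodic density $f_0$ with uniform marginals. It also holds after conditioning on $0\le f\le\bar f$, an event of positive probability when $\bar f>\max f_0$. The model therefore contains arbitrarily small random perturbations of every such design.

### 2.3 Connection to the link condition

Under $\mathbb Q_0$ we have $\mathbb E\|T\phi\|^2\asymp\|\phi\|_{-a}^2$, so (1.2) holds on average. It need not hold for the realized operator. For $q<d$, Theorem 3.3(iv) shows that $T$ is not even injective on $H$.

Fix $0\le s<p$ and $\rho>0$. Suppose first that we observe $T$ and

$$\hat r_k=\langle T\varphi,\psi_k\rangle+\sqrt\delta\,\xi_k, \tag{2.2}$$

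with independent standard normal $\xi_k$. Thus $\delta$ is the variance of one coefficient. We distinguish the averaged risk and the classical risk,

$$\mathcal R(\delta)=\inf_{\hat\varphi}\sup_{\|\varphi\|_p\le\rho}\int\mathbb E_{T,\varphi}\|\hat\varphi-\varphi\|_s^2\,\mathbb Q(dT),\qquad
\mathcal R_T(\delta)=\inf_{\hat\varphi}\sup_{\|\varphi\|_p\le\rho}\mathbb E_{T,\varphi}\|\hat\varphi-\varphi\|_s^2 .$$

In $\mathcal R$, as in regression with random design, the least favourable $\varphi$ may depend on the law of $T$. In $\mathcal R_T$ it may depend on $T$ itself.

## 3 Main results

Let $\kappa=2(p-s)/(2p+d+2\lambda a)$, as in (1.3). Put $S_*(x,y)=S(x,y)$ if $q\ge d$, and $S_*(x,y)=S(0,y)$ if $q<d$. Let $\chi=1$ if $q\le d$, and $\chi=0$ otherwise. For a bounded, compactly supported, measurable $\mu\ge0$ on $\mathbb R^d$, define

$$S\mu(y)=\int S_*(x,y)\mu(x)\,dx,\qquad I_\mu(x)=\int_{\mathbb R^q}\frac{S_*(x,y)}{1+\chi\,S\mu(y)}\,dy. \tag{3.1}$$

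Call $\mu$ *admissible* if $\mu I_\mu<1$ almost everywhere, with $0\cdot\infty=0$. Set

$$\operatorname{val}(\mu)=\int|x|^{2s}\mu,\qquad\operatorname{cost}(\mu)=\int\frac{|x|^{2p}\mu}{1-\mu I_\mu},$$

$$\mathsf C=\sup\{\operatorname{val}(\mu):\ \mu\text{ admissible},\ \operatorname{cost}(\mu)\le1\}. \tag{3.2}$$

Here $\mu(x)$ is the mean squared error at the rescaled frequency $x$, and $I_\mu(x)$ is the information available about that frequency. The term $S\mu$ records that the errors at all other frequencies act as additional noise.

### 3.1 Exact risk when the operator is known

**Theorem 3.1.** *Under Assumption 2.1, for all $d,q\ge1$ and $0\le s<p$, we have $0<\mathsf C<\infty$ and*

$$\mathcal R(\delta)=(\mathsf C+o(1))\,\rho^{2(1-\kappa)}\delta^\kappa\qquad(\delta\to0).$$

To evaluate the constant, put $\beta=p-s$ and

$$\mathsf P(A,h)=\frac{h+2\beta}{h}\left(\frac{A\beta}{(h+\beta)(h+2\beta)}\right)^{2\beta/(h+2\beta)}.$$

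**Proposition 3.1.** *Let $A$ be the surface integral of $x\mapsto(\int S(x,y)dy)^{-1}$ over the unit sphere of $\mathbb R^d$, and let $\omega_d$ be the area of that sphere, with $\omega_1=2$.*

*(i) If $q>d$, then $\mathsf C=\mathsf P(A,2a+d+2s)$.*

*(ii) If $q=d$, then $\mathsf C>\mathsf P(A,2a+d+2s)$.*

*(iii) If $q<d$ and $s=0$, then*

$$\mathsf C=\mathsf P(\omega_d/A_0,d)^{1/(1-\vartheta)},\qquad A_0=\int\frac{S(0,y)}{1+S(0,y)}\,dy,\qquad\vartheta=\frac a\nu\cdot\frac{2p}{2p+d}.$$

**Remark 3.1.** **(i)** The constant in (i) is Pinsker's constant for the mean Gram operator $\mathbb E\,T^*T$ under $\mathbb Q_0$. Replacing $T^*T$ by its mean thus gives the right answer if $q>d$, the wrong constant if $q=d$, and the wrong rate if $q<d$.

**(ii)** The constant depends on the law of $T$ only through $S$. It does not depend on $g$ or on the density $f_0$ of Section 2.2.

### 3.2 Risk bound when the operator is estimated

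Define the frequencies $L$ and $K$ by

$$L^{2p+d+2\lambda a}=\rho^2/\delta,\qquad K=L^\lambda.$$

Given constants $\eta,M,M'$, let $\mathcal J=\{j:0<|j|\le ML\}$ and $\mathcal K=\{k:\eta K\le|k|\le M'K\}$. Let $\hat r$ estimate the coefficients $(r_k)_{k\in\mathcal K}$ of $r$, and let $\hat T$ estimate the block $T_{\mathcal K\mathcal J}$. For a diagonal matrix $D\ge0$, consider the Tikhonov estimator with coefficients

$$(\hat\varphi_j)_{j\in\mathcal J}=(\hat T^*\hat T+K^{-2a}D)^{-1}\hat T^*\hat r. \tag{3.3}$$

It is set to zero if the inverse does not exist. It is then projected radially onto the ball $\|\cdot\|_s\le c_0\rho$, where $c_0\ge1$ is fixed.

**Assumption 3.1.** *Given $T$ and $\varphi$:*

*(i) The vector $e=\hat r-r_{\mathcal K}-(\hat T-T_{\mathcal K\mathcal J})\varphi_{\mathcal J}$ has mean zero and covariance at most $\bar\delta$ times the identity, where $\bar\delta\le c_0\delta$.*

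*(ii) Either $\hat T=T_{\mathcal K\mathcal J}$, or $q<d+p$ and $\mathbb P(\|\hat T-T_{\mathcal K\mathcal J}\|^2>\delta K^q\log^2\delta)\le\delta$.*

The two estimators need not be independent.

**Theorem 3.2.** *Suppose Assumption 2.1 holds, and fix $\epsilon>0$ and $c_0\ge1$. There are constants $\eta,M,M',c>0$ and, for each small $\delta$, a deterministic matrix $D$ with the following property. For each $\varphi$ with $\|\varphi\|_p\le c_0\rho$ there is a set of operators, of $\mathbb Q$-probability at most $\exp(-\delta^{-c})$, outside which Assumption 3.1 implies*

$$\mathbb E_{T,\varphi}\|\hat\varphi-\varphi\|_s^2\le\rho^{2(1-\kappa)}\delta^\kappa\left\{\mathsf C(1-\kappa)\frac{\|\varphi^\sharp\|_p^2}{\rho^2}+\mathsf C\kappa\frac{\bar\delta}\delta+\epsilon\right\}. \tag{3.4}$$

*Here $\varphi^\sharp=\sum_{|j|>\eta L/2}\varphi_j\phi_j$. The statement is uniform for $\rho$ in compact subsets of $(0,\infty)$. If $q>d$, one exceptional set serves for all $\varphi$.*

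**Remark 3.2.** The penalty $D$ depends on $p,s,\rho,\delta$ and $\mathbb Q_0$. We do not address its data-driven choice, and we do not claim that the restriction $q<d+p$ is necessary.

### 3.3 Risk for a fixed realization of the operator

**Theorem 3.3.** *Suppose Assumption 2.1 holds, let $0\le s<p$, and put $p_0=(d-q)/2$. For $\mathbb Q$-almost every $T$, as $\delta\to0$:*

*(i) If $q>d$, then $\mathcal R_T(\delta)/\mathcal R(\delta)\to1$.*

*(ii) If $q=d$, or if $q<d$ and $p>d/2$, then $\mathcal R_T(\delta)\asymp\delta^\kappa$.*

*(iii) If $q<d$ and $p_0<p<d/2$, then*

$$\mathcal R_T(\delta)\asymp\delta^{2(p-s)/(2p+d+2\lambda'a)},\qquad\lambda'=\frac p{p-p_0}>\lambda.$$

*(iv) If $p<p_0$, then $T$ is not injective on $H_p$, so $\mathcal R_T(\delta)$ is bounded away from zero.*

**Remark 3.3.** Averaging over $T$ leaves the rate unchanged in cases (i) and (ii). It gains a power of $\delta$ in case (iii), and it acts as an identifying assumption in case (iv). For $q<d$, the values $p=p_0$ and $p=d/2$ are not covered.

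## 4 Examples

### 4.1 An operator observed with noise

Suppose that we observe (2.2) and, in place of $T$, the coefficients $\hat T_{kj}=T_{kj}+\sqrt\gamma\,\xi_{kj}$, with further independent standard normal errors. Rates in this type of model are due to Efromovich and Koltchinskii (2001) and Hoffmann and Reiss (2008). Let $\mathcal R(\delta,\gamma)$ be the averaged minimax risk.

**Proposition 4.1.** *Suppose Assumption 2.1 holds with $g(x)=x$, and let $q<d+p$. If $\delta\to0$ and $\gamma=O(\delta)$, then*

$$\mathcal R(\delta,\gamma)=(\mathsf C+o(1))\max_{0\le u\le\rho^2}(\rho^2-u)^{1-\kappa}(\delta+\gamma u)^\kappa.$$

**Remark 4.1.** Johannes, Van Bellegem, and Vanhems (2007) repeatedly examine when the estimation of $T$ is negligible. In this model the question has an exact answer. If $\gamma/\delta\to t<\infty$, then $\mathcal R(\delta,\gamma)/\mathcal R(\delta)\to1$ if and only if $t\le(1-\kappa)/(\kappa\rho^2)$.

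### 4.2 Nonparametric instrumental regression

Suppose that $\mathbb Q$ is concentrated on kernels (2.1) with $0\le f\le\bar f$, for a constant $\bar f$. Given $f$, we observe $n$ independent copies of $(Y,Z,W)$, where $(Z,W)$ has density $f$ and

$$Y=\varphi(Z)+U,\qquad\mathbb E[U|W]=0,\qquad\mathbb E[U^2|W]\le\sigma^2. \tag{4.1}$$

The density $f$ is not observed. Let $\mathcal R_n$ be the averaged minimax risk. Its supremum runs over $\varphi\in H$ with $\|\varphi\|_p\le\rho$, and over all conditional laws of $U$ satisfying (4.1), which may depend measurably on $f$. In (3.3) we take $\delta=\sigma^2/n$ and

$$\hat r_k=\frac1n\sum_{i=1}^nY_i\psi_k(W_i),\qquad\hat T_{kj}=\frac1n\sum_{i=1}^n\psi_k(W_i)\phi_j(Z_i).$$

**Proposition 4.2.** *In this model, under Assumption 2.1 and for $q<d+p$,*

$$\mathcal R_n=(\mathsf C+o(1))\,\rho^{2(1-\kappa)}(\sigma^2/n)^\kappa.$$

*The lower bound remains valid if $f$ is revealed. Moreover, for each $\varphi$ in the ball and $\mathbb Q$-almost every $f$, the estimator (3.3) has risk $O(n^{-\kappa})$.*

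**Remark 4.2.** **(i)** The condition $q<d+p$ holds whenever $q\le d$. Under it, estimating the design costs nothing to first order.

**(ii)** With three regressors and one instrument, the $L^2$ risk is of order $n^{-2p/(2p+6\tau+12)}$ for every $p>0$. For $p<1$ this is compatible with Theorem 3.3(iv), because the functions observationally equivalent to $\varphi$ depend on $f$.

## A Proofs of Section 3

Expectations over $T$ are taken under $\mathbb Q_0$. An event is *overwhelming* if its complement has probability at most $C\exp(-cL^d)$. By the Cauchy–Schwarz inequality, it is then also overwhelming under $\mathbb Q$. Note that $\sigma_{kj}\asymp(|j|+|k|)^{-\nu}$.

We use Gaussian concentration: an $\ell$-Lipschitz function of independent standard normal variables deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2\ell^2)$. For this and for the Efron–Stein and McDiarmid inequalities, see Boucheron, Lugosi, and Massart (2013). The first two lemmas are standard, and we include their short proofs.

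**Lemma A.1.** *Let $A$ be an $N\times J$ matrix with entries $a_{kj}g(\zeta_{kj})$, where $0<c_1\le a_{kj}\le c_2$. Then $\|A\|\le C(\sqrt N+\sqrt J)$ with probability at least $1-2e^{-(N+J)}$. If $J\le cN$, then with probability at least $1-Ce^{-cN}$ we have $\|Ax\|\ge c\sqrt N\|x\|$ for all $x$. The constants depend only on $c_1,c_2,g$.*

*Proof.* For a unit vector $x$, the norm $\|Ax\|$ is a $C$-Lipschitz function of the $\zeta_{kj}$. Its second moment lies in $[c_1^2N,c_2^2N]$, so its mean lies in $[c_1\sqrt N-C,c_2\sqrt N]$. A union bound over a $1/2$-net with $5^J$ points gives the first claim. For the second, take a $u$-net with $(3/u)^J$ points, where $u$ is so small that the first bound gives $u\|A\|\le c_1\sqrt N/4$. On the net, $\|Ax\|\ge c_1\sqrt N/2$ except with probability $C(3/u)^Je^{-cN}$. □

Let $P_i$ project on the frequencies $2^i\le|j|<2^{i+1}$ in $H$, and let $\Pi_l$ be the analogous projection in $G$. Lemma A.1 gives

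$$\|\Pi_lTP_i\|\le C2^{-\nu\max(l,i)}(2^{lq/2}+2^{id/2}). \tag{A.1}$$

On an overwhelming event this holds for all $l$ and all $i$ with $2^{i+1}\ge L$. By the Borel–Cantelli lemma, it holds almost surely for all $l,i$ with a random constant.

**Lemma A.2.** *Let $X$ be an $N\times J$ matrix with entries $v_{kj}^{1/2}g(\zeta_{kj})$, where $v_{kj}\le C/N$ and $J\le CN$. Let $D$ be diagonal with entries $D_j\ge c>0$, and put $m_j=\mathbb E[(D+X^*X)^{-1}]_{jj}$. Then, uniformly in $j$ and $D$,*

$$m_j=(1+O(N^{-1/2}))\Big(D_j+\sum_k\frac{v_{kj}}{1+\sum_iv_{ki}m_i}\Big)^{-1}.$$

*Proof.* Put $\Sigma=(D+X^*X)^{-1}$ and $\Gamma=(\mathrm{Id}+XD^{-1}X^*)^{-1}$. Both have bounded norm. Let $\Gamma^{(j)}$ be computed without the column $X_{\cdot j}$, and $\Sigma^{(k)}$ without the row $X_{k\cdot}$. Schur's formula gives

$$\Sigma_{jj}=(D_j+X_{\cdot j}^*\Gamma^{(j)}X_{\cdot j})^{-1},\qquad\Gamma_{kk}=(1+X_{k\cdot}\Sigma^{(k)}X_{k\cdot}^*)^{-1}.$$

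Given $\Gamma^{(j)}$, the first quadratic form has mean $\sum_kv_{kj}\Gamma^{(j)}_{kk}$ and variance $O(1/N)$. Removing any column changes $\Gamma$ by a bounded matrix of rank one, and so changes $\sum_kv_{kj}\Gamma_{kk}$ by $O(1/N)$. By Efron–Stein, this sum has variance $O(1/N)$. Hence the first form is within $O(N^{-1/2})$ of $\sum_kv_{kj}\mathbb E\Gamma_{kk}$ in $L^1$.

The same argument for rows gives $\mathbb E\Gamma_{kk}=(1+\sum_iv_{ki}m_i)^{-1}+O(N^{-1/2})$. To conclude, use $|(D_j+t')/(D_j+t)-1|\le|t-t'|/c$ for $t\ge0$. □

Let $I^\eta_\mu$ be the integral $I_\mu$ restricted to $\eta\le|y|\le1/\eta$, and put $\mathsf b=(1-\kappa)\mathsf C$. For $q<d$, a change of variables gives

$$I_\mu\equiv A_0\Big(\int\mu\Big)^{-a/\nu}. \tag{A.2}$$

**Lemma A.3.** *(i) We have $0<\mathsf C<\infty$, and every admissible $\mu$ satisfies*

$$\operatorname{val}(\mu)\le\mathsf C\operatorname{cost}(\mu)^{1-\kappa}\le\kappa\mathsf C+\mathsf b\operatorname{cost}(\mu).$$

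*(ii) Given $\epsilon>0$, the following holds for all small $\eta$. If $\mu\ge0$ is bounded with compact support and $\pi:\mathbb R^d\to[0,\infty]$ satisfies*

$$\mu\le(1/\pi+I_\mu^\eta)^{-1},\qquad t:=\int_{|x|>\eta}|x|^{2p}\pi<\infty, \tag{A.3}$$

*then $\operatorname{val}(\mu)\le\kappa\mathsf C+\mathsf bt+\epsilon$.*

*Proof. An a priori bound.* Assume (A.3), and let $1\le R\le R'\le1/(2\eta)$. Using only the region $R'\le|y|\le2R'$ in $I_\mu^\eta$, we get

$$\mu(x)\le C\Big(R'^{2a}+R'^{-q}\int\mu\Big)\qquad\text{for }|x|\le R'.$$

Since $\mu\le\pi$, we also have $\int_{|x|>R}\mu\le R^{-2p}t$ and $\int_{|x|>R}|x|^{2s}\mu\le R^{-2\beta}t$. Take $R'$ large in terms of $R$, integrate over $|x|\le R$ and absorb. This gives $\int_{|x|\le R}\mu\le C_R+R^{-2p}t$. Thus, for each $\omega>0$ and all small $\eta$,

$$\operatorname{val}(\mu)+\int\mu\le C_\omega+\omega t. \tag{A.4}$$

*Proof of (i).* An admissible $\mu$ of finite cost satisfies (A.3) with $\pi=\mu/(1-\mu I_\mu)$, so $\mathsf C<\infty$. A small multiple of the indicator of an annulus is admissible with cost at most $1$, so $\mathsf C>0$.

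For $u>0$ let $\mu_u(x)=u^{2\lambda a}\mu(x/u)$. Homogeneity of $S$, or (A.2) when $q<d$, gives $I_{\mu_u}(x)=u^{-2\lambda a}I_\mu(x/u)$. Hence $\mu_u$ is admissible. Its value is multiplied by $u^{2\lambda a+d+2s}$ and its cost by $u^{2\lambda a+d+2p}$. This proves the first inequality, and the second follows by concavity.

*Proof of (ii).* We may assume $\mu\ne0$ and, after decreasing $\pi$, that equality holds in (A.3). By (A.4) with $\omega=\mathsf b/2$, we may also assume that $t$ and $\int\mu$ are bounded by a constant $t_0$ independent of $\eta$. The region $1\le|y|\le2$ then shows that $\mu\le C_R$ on $|x|\le R$, for each $R\ge1$.

For $\Lambda>0$ let $F=\{|x|\le R,\ \pi>\Lambda\}$. Let $\pi'$ equal $\Lambda$ on $F$ and $\pi$ elsewhere. For every $u\ge\eta$,

$$|F|\le Cu^d+t_0/(\Lambda u^{2p}). \tag{A.5}$$

Define $\mu_0=\mu$ and $\mu_{i+1}=(1/\pi'+I_{\mu_i})^{-1}$. This map is monotone and $\mu_1\le\mu_0$, so the sequence decreases to a fixed point $\mu_\infty$. It is admissible, with cost at most $t+C\Lambda\eta^d$. We claim that

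$$\int_{|x|\le R}(\mu-\mu_\infty)\le2C_R|F|+o(1)\qquad(\eta\to0), \tag{A.6}$$

uniformly in $(\mu,\pi)$, for fixed $R$ and $\Lambda$.

If $\chi=0$, then $I_\mu=I$ does not depend on $\mu$. Outside $F$ we have $\mu-\mu_\infty\le1/I^\eta-1/I$, and dominated convergence gives (A.6).

If $\chi=1$, let $E=\{\mu>0\}$. By Fubini's theorem,

$$\int_E\Big(1-\frac{\mu_{i+1}}{\pi'}\Big)=\int\mu_{i+1}I_{\mu_i}\le\int\frac{S\mu_i}{1+S\mu_i}\le\int\frac{S\mu}{1+S\mu}.$$

The region $\eta\le|y|\le1/\eta$ contributes exactly $\int\mu I_\mu^\eta=\int_E(1-\mu/\pi)$ to the last integral. The rest contributes $O(\eta^q+\eta^{2a})$. Letting $i\to\infty$, we obtain

$$\int_E\Big(\frac\mu\pi-\frac{\mu_\infty}{\pi'}\Big)\le C(\eta^q+\eta^{2a}).$$

The integrand is at least $-C_R/\Lambda$ on $F$ and nonnegative elsewhere. On $\{|x|\le R\}\setminus F$ it is at least $(\mu-\mu_\infty)/\Lambda$. This proves (A.6).

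Applying (i) to $\mu_\infty$, we get

$$\operatorname{val}(\mu)\le\kappa\mathsf C+\mathsf bt+R^{-2\beta}t_0+2R^{2s}C_R|F|+o(1).$$

Choose $R$ large, then $u$ and $\Lambda$ by (A.5), and finally $\eta$ small. □

**Proof of Proposition 3.1.** Suppose first that $I$ is a fixed function, homogeneous of degree $-(h-d-2s)$, and let $A$ be the integral of $1/I$ over the unit sphere. With $\pi=\mu/(1-\mu I)$, we must maximize the concave functional $\int|x|^{2s}\pi/(1+\pi I)$ subject to $\int|x|^{2p}\pi\le1$. Pointwise maximization of the Lagrangian gives Pinsker's solution $\mu=I^{-1}(1-(|x|/R)^\beta)_+$. Its value and cost are

$$\frac{A\beta R^h}{h(h+\beta)}\qquad\text{and}\qquad\frac{A\beta R^{h+2\beta}}{(h+\beta)(h+2\beta)}.$$

At cost $1$ the value is $\mathsf P(A,h)$, which proves (i).

If $q=d$, the same $\mu$ satisfies $I_\mu<\int S(\cdot,y)dy$. Its cost in (3.2) is therefore less than $1$, and Lemma A.3(i) gives (ii).

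For (iii), let $\mu$ be feasible with $\int\mu=t$. By (A.2), it is feasible in Pinsker's problem with $I\equiv A_0t^{-a/\nu}$. Hence $t\le\mathsf P(\omega_d/A_0,d)\,t^\vartheta$. At the positive $t$ that gives equality, Pinsker's solution has mass $t$, so it is feasible in (3.2). □

**Normalization.** Put

$$x_j=j/L,\qquad\theta_j=\rho^{-1}L^{p+d/2}\varphi_j,\qquad X_{kj}=K^aT_{kj},\qquad v_{kj}=K^{2a}\sigma_{kj}^2.$$

Write $|\theta|_s^2=L^{-d}\sum_j|x_j|^{2s}\theta_j^2$ and $\Omega=\operatorname{diag}(|x_j|^{2s})$. Then $\delta^{-1/2}T\varphi=X\theta$, the ball becomes $|\theta|_p\le1$, and

$$\|\hat\varphi-\varphi\|_s^2=\rho^{2(1-\kappa)}\delta^\kappa\,|\hat\theta-\theta|_s^2.$$

The *cell* $j$ is the cube of side $1/L$ centred at $x_j$. For bounded $x_j$ and $|k|\asymp K$ we have $v_{kj}=(1+o(1))K^{-q}S_*(x_j,k/K)$. Moreover $L^d/K^q\to\chi$. Let $\mu$ be bounded with bounded support, and let $m_j$ be its average on cell $j$. Riemann sums give

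$$I_j(m):=\sum_{\eta K\le|k|\le K/\eta}\frac{v_{kj}}{1+\sum_iv_{ki}m_i}=I_\mu^\eta(x)+o(1)\qquad\text{for }x\text{ in cell }j. \tag{A.7}$$

For fixed $\eta$ and fixed bounds, this is uniform in $\mu$ and in bounded $x$. It is unaffected by omitting a bounded number of cells.

**Proof of Theorem 3.2.** It suffices to obtain (3.4) with an error that tends to zero with $\epsilon$.

*Step 1: choice of the estimator.* Take $\eta$ from Lemma A.3(ii). Take $M\ge1/\eta$ with $\eta^{-2\nu}M^{-2p}+M^{-2\beta}\le\epsilon$, and $M'=C_1M^\lambda$ with $C_1\ge1$ large. Take $\pi_0>0$ with $\pi_0M^{2p+d}\le\epsilon$. In this proof $X$ denotes the block $\mathcal K\times\mathcal J$, which has $N\asymp K^q$ rows and $J\asymp L^d$ columns.

Apply Lemma A.1 to $X$ and to its rows with $|k|\ge M'K/2$. It shows that the event

$$\mathcal G=\{X^*X\ge cM'^{-2a},\ \|X\|\le C\}$$

is overwhelming, with $c$ independent of $\eta$ and $M$.

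Set $D_j=0$ for $|x_j|\le\eta/2$. On the remaining set $\mathcal J^\sharp$, set $D_j=1/\pi_j$ with $\pi_j\ge\pi_0$. With $\Sigma=(D+X^*X)^{-1}$, define

$$\Phi(\pi)=L^{-d}\,\mathbb E[\mathbb 1_{\mathcal G}\operatorname{tr}\Omega\Sigma],\qquad t(\pi)=L^{-d}\sum_{j\in\mathcal J^\sharp}|x_j|^{2p}\pi_j.$$

The function $\Phi$ is smooth and bounded uniformly in $L$. Hence $\Phi-\mathsf bt$ has a maximizer $\pi$, and $t(\pi)$ is bounded. This maximizer defines $D$.

*Step 2: bias and variance.* Let $\mathsf B=\mathbb E[\mathbb 1_{\mathcal G}D\Sigma\Omega\Sigma D]$. Changing the sign of a column of $X$ preserves its law and the event $\mathcal G$, so $\mathsf B$ is diagonal. Also $\partial\Phi/\partial\pi_j=L^{-d}\mathsf B_{jj}$. The first-order conditions give $\mathsf B_{jj}\le\mathsf b|x_j|^{2p}$ on $\mathcal J^\sharp$, with equality if $\pi_j>\pi_0$. Therefore

$$\mathbb E[\mathbb 1_{\mathcal G}|\Sigma D\theta_{\mathcal J}|_s^2]\le\mathsf b\,\|\varphi^\sharp\|_p^2/\rho^2. \tag{A.8}$$

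Let $V(X)=L^{-d}\operatorname{tr}\Omega\Sigma X^*X\Sigma$. Since $\Sigma X^*X\Sigma=\Sigma-\Sigma D\Sigma$,

$$\mathbb E[\mathbb 1_{\mathcal G}V]=\Phi(\pi)-L^{-d}\sum_{j\in\mathcal J^\sharp}\pi_j\mathsf B_{jj}\le\Phi(\pi)-\mathsf bt(\pi)+O(\epsilon).$$

Fix $u>0$, let $m_j=\mathbb E[(D+u+X^*X)^{-1}]_{jj}$, and let $\mu$ be the step function with these values. On $\mathcal G$ we have $\Sigma\le(1+Cu)(D+u+X^*X)^{-1}$. Thus $\Phi(\pi)\le\operatorname{val}(\mu)+Cu+o(1)$, with $C$ independent of $u$.

The quantities $D_j$ and $I_\mu^\eta$ are bounded. Lemma A.2 and (A.7) therefore give $\mu\le(D_j+I_\mu^\eta)^{-1}$ on cell $j$ for large $L$, since the term $u$ absorbs the errors. So (A.3) holds for the step function equal to $1/D_j$ on cell $j$ and to zero outside these cells, with $t\le t(\pi)+o(1)$. Apply Lemma A.3(ii) and let $u\to0$. We obtain

$$\limsup_{L\to\infty}\mathbb E[\mathbb 1_{\mathcal G}V]\le\kappa\mathsf C+O(\epsilon). \tag{A.9}$$

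*Step 3: concentration and the omitted frequencies.* Since $D$ is bounded and vanishes for $|x_j|\le\eta/2$, we have $\|D\theta_{\mathcal J}\|^2\le CL^d$. By the resolvent identity, $V$ and $|\Sigma D\theta_{\mathcal J}|_s^2$ are bounded $C$-Lipschitz functions of $X$ on $\mathcal G$. Extend them to bounded Lipschitz functions of all $X$. As $v_{kj}\le C/N$, each is within $\epsilon$ of its mean except with probability $Ce^{-cN}$. These means differ from those in (A.8) and (A.9) by $o(1)$.

Let $\varphi^{\rm out}=\sum_{j\notin\mathcal J}\varphi_j\phi_j$ and $z=\delta^{-1/2}(T\varphi^{\rm out})_{\mathcal K}$. The $z_k$ are independent, centred and independent of $X$. Their variances are at most

$$C\eta^{-2\nu}K^{-q}\sum_{j\notin\mathcal J}\theta_j^2\le C\eta^{-2\nu}M^{-2p}=O(\epsilon).$$

Given $X\in\mathcal G$, the variable $|\Sigma X^*z|_s$ has second moment $O(\epsilon)V(X)$ and is $CL^{-d/2}$-Lipschitz in the remaining $\zeta_{kj}$. Similarly, $\|z\|$ is $C$-Lipschitz. So, on an overwhelming event,

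$$|\Sigma X^*z|_s^2=O(\epsilon),\qquad\|z\|^2\le CN. \tag{A.10}$$

The omitted frequencies themselves add at most $c_0^2M^{-2\beta}=O(\epsilon)$ to the normalized loss.

If $\hat T=T_{\mathcal K\mathcal J}$, the error on $\mathcal J$ before projection is

$$-\Sigma D\theta_{\mathcal J}+\Sigma X^*z+\delta^{-1/2}\Sigma X^*e. \tag{A.11}$$

The last term is centred and contributes at most $(\bar\delta/\delta)V(X)$. Projection does not increase the loss, so (A.8)–(A.10) give (3.4).

*Step 4: estimated operator.* Put $\hat X=K^a\hat T$. Outside an event of probability at most $\delta$,

$$\|\hat X-X\|^2\le\Delta^2:=\rho^2K^qL^{-2p-d}\log^2\delta.$$

The error is (A.11) with $\hat X$ in place of $X$. This substitution changes it by at most $C\Delta(\|D\theta_{\mathcal J}\|+\|z\|+\delta^{-1/2}\|e\|)$ in Euclidean norm. The mean square of the change in $|\cdot|_s$ is therefore

$$O(\Delta^2NL^{-d})=O(L^{2\max(d,q)-2p-2d}\log^2\delta)=o(1).$$

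The loss is bounded, so the excluded event adds $O(\delta)=o(\delta^\kappa)$ to the risk.

*Step 5: uniformity for $q>d$.* Here $J=o(N)$. The squared bias is a quadratic form in at most $J$ variables. Its concentration becomes uniform in $\varphi$ after a union bound over a $1/4$-net with $9^J$ points.

By (A.1), $\|TP_i\|\le C2^{-ia}$ for $2^{i+1}\ge L$. Hence $\|z\|^2\le CM^{-2a-2p}L^d$ for all $\varphi$. Also $\|\Sigma X^*\|^2\le\|\Sigma\|\le CM^{2a}$ on $\mathcal G$. These constants do not depend on $M$ or $\eta$. Thus $|\Sigma X^*z|_s^2\le CM^{-2\beta}$, and (A.10) holds for all $\varphi$ at once. □

**Proof of Theorem 3.1.** The upper bound follows from Theorem 3.2 with $\bar\delta=\delta$, since the loss is bounded on the exceptional set. We prove the lower bound.

*Step 1: a prior.* Take an admissible $\mu$ with cost at most $1$ and value above $\mathsf C-\epsilon$. If $q>d$, we may assume that $\mu$ vanishes near the origin. For $0<u<1$,

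$$I_\mu-uI_{u\mu}=\int\frac{(1-u)S_*(\cdot,y)\,dy}{(1+\chi S\mu(y))(1+u\chi S\mu(y))}$$

is bounded below by a positive constant on the support of $\mu$. Replacing $\mu$ by $u\mu$ with $u$ near $1$, we may therefore assume that

$$\operatorname{val}(\mu)>\mathsf C-\epsilon,\qquad\operatorname{cost}(\mu)<1,\qquad\mu/(1-\mu I_\mu)\le\Lambda<\infty.$$

Fix $\eta>0$. Since $I_\mu^\eta\le I_\mu$ is bounded, $1-\mu I_\mu^\eta\ge(1+\Lambda I^\eta_\mu)^{-1}$ is bounded away from zero. Let $\bar m_j$ be the cell averages of $\mu$, keep the indices $j\ne0$ with $\bar m_j>0$, and put

$$\pi_j=1/D_j=\frac{\bar m_j}{1-\bar m_jI_j(\bar m)}.$$

By (A.7) and Jensen's inequality, for large $L$ we have $0<\pi_j\le2\Lambda$ and $L^{-d}\sum|x_j|^{2p}\pi_j\le\operatorname{cost}(\mu)+o(1)$. Draw $\theta_j\sim N(0,\pi_j)$, independently of each other and of $T$. By Chebyshev's inequality, $|\theta|_p\le1$ with probability tending to one.

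*Step 2: the posterior covariance.* First use only the rows $\eta K\le|k|\le K/\eta$, and let $m_j$ be as in Lemma A.2. Put $t=\min_jm_j/\bar m_j$ and suppose $t<1$. Then $I_j(m)\le I_j(\bar m)/t$. At a minimizing index, Lemma A.2 gives

$$tD_j+I_j(\bar m)\ge(1-o(1))(D_j+I_j(\bar m)).$$

The ratio $I_j(\bar m)/D_j$ is bounded, so $t\ge1-o(1)$. Hence $L^{-d}\sum|x_j|^{2s}m_j\ge\operatorname{val}(\mu)-o(1)$.

Now restore the other rows. Adding a matrix $A\ge0$ to $X^*X$ lowers $\operatorname{tr}\Omega(D+X^*X)^{-1}$ by at most $C\min(\operatorname{rank}A,\operatorname{tr}A)$, with $C$ independent of $\eta$. The rows $|k|>K/\eta$ give $\mathbb E\operatorname{tr}A\le C\eta^{2a}L^d$. The rows $|k|<\eta K$ give $\operatorname{rank}A\le C\eta^qL^d$ if $q\le d$. If $q>d$ they give $\mathbb E\operatorname{tr}A\le C\eta^qL^d$, because $\mu$ vanishes near the origin.

Let $\Sigma$ be computed with all rows, so that it is the posterior covariance of $\theta$. Replacing one column of $X$ changes $\Sigma$ by a bounded matrix of rank at most two. For small $\eta$, McDiarmid's inequality therefore shows that

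$$L^{-d}\operatorname{tr}\Omega\Sigma\ge\mathsf C-2\epsilon \tag{A.12}$$

on an overwhelming event.

*Step 3: conclusion.* By Anderson's inequality, the posterior loss of any estimator is stochastically at least $|\xi|_s^2$, where $\xi\sim N(0,\Sigma)$. This variable has mean $L^{-d}\operatorname{tr}\Omega\Sigma$ and variance $O(L^{-d})$. So, uniformly over estimators and over $T$ satisfying (A.12), with probability tending to one we have both $|\theta|_p\le1$ and $|\hat\theta-\theta|_s^2\ge\mathsf C-3\epsilon$. This gives the lower bound for $\mathcal R$. It gives the same lower bound for $\mathcal R_T$ whenever (A.12) holds. □

**Proof of Theorem 3.3.** Apply the Borel–Cantelli lemma along $\delta=1/n$, and use that $\mathcal R_T$ is monotone in $\delta$. Then (A.12) gives $\liminf\mathcal R_T/\mathcal R\ge1$ almost surely. This is the lower bound in (i) and (ii). The last statement of Theorem 3.2 completes (i).

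*Upper bounds.* Put $\lambda'=\lambda$ in case (ii). Choose an integer $m$ with $2^{m(2p+d+2\lambda'a)}\asymp1/\delta$, and let $l=\lceil\lambda'm\rceil+l_0$ for a large fixed integer $l_0$. By Lemma A.1, almost surely for large $m$, the matrix $\Pi_lTP_{\le m}$ has smallest singular value at least $c2^{-la}$. Apply its pseudo-inverse to $\Pi_l\hat r$. The risk of this estimator is at most

$$C2^{2ms}\big(2^{-2mp}+\delta2^{md+2la}+\alpha^2\big),$$

where, by (A.1),

$$\alpha=2^{la}\|\Pi_lTP_{>m}\varphi\|\le C\sum_{i>m}2^{-\nu(i-l)_+}\big(1+2^{(id-lq)/2}\big)2^{-ip}.$$

If $q=d$, the sum is $O(2^{-mp})$. If $q<d$, the part containing $2^{(id-lq)/2}$ is $O(2^{(md-lq)/2-mp})$ for $p>d/2$ and $O(2^{-l(p-p_0)})$ for $p<d/2$. By the choice of $l$, $\alpha=O(2^{-mp})$ in every case. The risk is thus $O(2^{-2m(p-s)})$, as required.

*Lower bounds in (iii) and (iv).* Here $q<d$. Write $i'=\lfloor\lambda i\rfloor-l_0$, so that $i'>i$ for large $i$. In the matrix $P_iT^*\Pi_{\le i'}$, multiply the columns of level $l$ by $2^{\nu\max(i,l)}$. Lemma A.1 then applies. Almost surely for large $i$, it gives

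$$\|P_iT^*\Pi_{\le i'}y\|\ge c2^{-i(a-p_0)}\|\Pi_iy\|,\qquad y\in G. \tag{A.13}$$

For large $m$, let $E_m=\{x\in P_mH:\Pi_{\le m'}Tx=0\}$. Its dimension is of order $2^{md}$. Put $R(y)=\sum_{i>m'}2^{-ia}\|\Pi_iy\|$. By (A.1),

$$|\langle Tx,y\rangle|\le C\|x\|R(y),\qquad x\in E_m.$$

For $i>m'$, (A.1) also gives $\|P_iT^*\Pi_{>i'}y\|\le CR(y)$. Together with (A.13), this yields

$$2^{-ia}\|\Pi_iy\|\le C2^{-ip_0}\big(\|P_iT^*y\|+R(y)\big).$$

Sum over $m'<i\le l$, where $l\le\infty$, and absorb the multiple of $R(y)$, which is small for large $m$. With $\Lambda_l^2=\sum_{m'<i\le l}2^{2i(p-p_0)}$, we obtain

$$R(y)\le C\Lambda_l\|B^{-p}P_{>m'}T^*y\|+C2^{-la}\|y\|.$$

We now use the lemma of Douglas (1966): if $\|A_1^*y\|\le C\|A_2^*y\|$ for all $y$, then $A_1=A_2A_3$ with $\|A_3\|\le C$. Take $A_1=T|_{E_m}$ and $A_2(u_1,u_2)=\Lambda_lTP_{>m'}B^{-p}u_1+2^{-la}u_2$. We get a linear map $u:E_m\to P_{>m'}H$ with

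$$\|u(x)\|_p\le C\Lambda_l\|x\|,\qquad\|T(x+u(x))\|\le C2^{-la}\|x\|.$$

If $p<p_0$, then $\Lambda_\infty<\infty$. Taking $l=\infty$ gives nonzero elements $x+u(x)\in H_p$ in the kernel of $T$. This proves (iv).

In case (iii), take $m$ and $l$ as in the upper bound, so that $\Lambda_l\le C2^{mp}$. Let $x$ range over the vectors whose coordinates in an orthonormal basis of $E_m$ are $\pm c2^{-mp-md/2}$. For small $c$, all the functions $x+u(x)$ lie in the ball. Neighbouring vertices have Kullback–Leibler divergence at most $Cc^22^{-2la-2mp-md}/\delta\le1$. The loss is at least $2^{2ms}\|P_m\hat\varphi-x\|^2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives a lower bound of order $2^{-2m(p-s)}$. □

## B Proofs of Section 4

**Proof of Proposition 4.1.** The maximum is attained at $u_*=(\kappa\rho^2-(1-\kappa)\delta/\gamma)_+$, with $u_*=0$ if $\gamma=0$. Put $\rho_*^2=\rho^2-u_*\ge(1-\kappa)\rho^2$ and $\delta_*=\delta+\gamma u_*\asymp\delta$. Define $L$ and $K$ from $(\rho_*,\delta_*)$.

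*Upper bound.* For large $c_0$, Assumption 3.1(i) holds with $\bar\delta=\delta+\gamma\|\varphi\|^2$. Part (ii) follows from Lemma A.1. Let $u=\|\varphi-\varphi^\sharp\|_p^2$. Then $\|\varphi^\sharp\|_p^2\le\rho^2-u$ and $\|\varphi\|^2\le u+o(1)$. The braces in (3.4) are therefore at most

$$\mathsf C\Big[(1-\kappa)\frac{\rho^2-u}{\rho_*^2}+\kappa\frac{\delta+\gamma u}{\delta_*}\Big]+\epsilon+o(1).$$

The bracket is affine in $u$ and equals $1$ at $u_*$. Its slope is zero if $u_*>0$ and nonpositive otherwise. Hence it is at most $1$ for all $u\ge0$.

*Lower bound.* Fix $j_0$ with $|j_0|=1$. Let $\varphi=\sqrt{u_*}\,\phi_{j_0}+\varphi'$, where $\varphi'$ follows the prior in the proof of Theorem 3.1 for $(\rho_*,\delta_*)$, with the index $j_0$ omitted. Reveal all columns of $T$ except column $j_0$.

Under $\mathbb Q_0$, condition on the $\hat T_{kj_0}$ and subtract the conditional mean of $\sqrt{u_*}\,T_{kj_0}$ from $\hat r_k$. What remains is $(T\varphi')_k$ plus independent Gaussian noise of variance

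$$\delta+u_*\gamma\,\frac{\sigma_{kj_0}^2}{\sigma_{kj_0}^2+\gamma}.$$

For $|k|\le K/\eta$ we have $\gamma/\sigma_{kj_0}^2=O(K^qL^{-2p-d})=o(1)$, so this variance is $(1-o(1))\delta_*$. For the other rows it is at least $\delta\ge c\delta_*$, which changes only the constant in the term $C\eta^{2a}L^d$. Steps 2 and 3 of that proof therefore apply. Their conclusion holds with probability tending to one, uniformly over estimators, so it transfers from $\mathbb Q_0$ to $\mathbb Q$. □

**Proof of Proposition 4.2.** *Upper bound.* Let $\boldsymbol\psi=(\psi_k)_{k\in\mathcal K}$ and $\boldsymbol\phi=(\phi_j)_{j\in\mathcal J}$. The vector $e$ is the centred sample mean of $\boldsymbol\psi(W)(U+\varphi^{\rm out}(Z))$. Since $W$ is uniform, Assumption 3.1(i) holds with

$$\bar\delta=n^{-1}\big(\sigma+\bar f^{1/2}\|\varphi^{\rm out}\|\big)^2=(1+o(1))\sigma^2/n.$$

For part (ii) we use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). For a mean $\bar A$ of $n$ independent centred $N\times J$ matrices, each of norm at most $R$ and with both second moment matrices of norm at most $v$, it states that

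$$\mathbb P(\|\bar A\|>t)\le(N+J)\exp\Big(-\frac{nt^2/2}{v+Rt/3}\Big).$$

For the centred matrices $\boldsymbol\psi(W_i)\boldsymbol\phi(Z_i)^*-T_{\mathcal K\mathcal J}$, both $R$ and $v$ are $O(K^q)$. Moreover $K^q=O(n^{1-c})$, because $q<d+p$. This verifies Assumption 3.1(ii). Theorem 3.2 with $c_0=2$ gives the upper bound, and the Borel–Cantelli lemma gives the almost sure statement.

*Lower bound.* We use the reduction of Chen and Reiss (2011). Fix $0<\sigma_1<\sigma$ and let $Y=(T\varphi)(W)+\varepsilon$, where $\varepsilon\sim N(0,\sigma_1^2)$ is independent of $(Z,W)$. Then $U=Y-\varphi(Z)$ satisfies $\mathbb E[U|W]=0$ and $\mathbb E[U^2|W]\le\sigma_1^2+\bar f\|\varphi\|^2$.

Reveal $f$, and draw $\varphi$ from the prior in the proof of Theorem 3.1 with $\delta=\sigma_1^2/n$. Since $\mathbb E\|\varphi\|^2=O(L^{-2p})$, condition (4.1) holds with probability tending to one.

The posterior of $\theta$ is Gaussian with covariance $\Sigma_n=(D+\sum_ih_ih_i^*)^{-1}$, where $h_i=n^{-1/2}K^a((T\phi_j)(W_i))_j$. Given $T$, the matrix $\sum_ih_ih_i^*$ has mean $X^*X$. By Bessel's inequality, $\|h_i\|^2\le\bar fK^{2a}/n=o(1)$. Convexity of $A\mapsto\operatorname{tr}\Omega A^{-1}$ gives

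$$\operatorname{tr}\Omega\Sigma_n\ge\operatorname{tr}\Omega\Sigma-\sum_i\big(h_i^*\Sigma\Omega\Sigma h_i-\mathbb E[h_i^*\Sigma\Omega\Sigma h_i\,|\,T]\big).$$

The terms $h_i^*\Sigma\Omega\Sigma h_i$ are conditionally independent, nonnegative and uniformly $o(1)$. Their means sum to at most $\operatorname{tr}\Omega\Sigma=O(L^d)$. The centred sum thus has variance $o(L^d)$. So (A.12) holds for $\Sigma_n$, up to an error that tends to zero in probability. Step 3 of the proof of Theorem 3.1 applies, and we finish by letting $\sigma_1\uparrow\sigma$. □
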